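# Reverse Separation in Expected Alignment Between Scheduled Muon and SGD

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The working draft *Separation in Feature Alignment Between Muon and SGD* [Draft] compares one step of SGD with one step of Simplified Muon, the momentum-free form of the polar update of Jordan et al. [2024]. For a neuron in dimension $p$ at angle $\theta$ from its teacher, the alignment $\rho=\cos\theta$ gains order $\eta\theta/\sqrt p$ in expectation under Muon, against $\eta\theta^2$ under SGD. For wide students, the draft's bounds on Muon's drift grow as the batch gets larger and the loss smaller.

This note determines what such steps add up to under the best schedule fixed before training. For noiseless Gaussian data and activations whose slope lies between two positive constants, the one-neuron separation eventually reverses.

Results and scope (informal), for Gaussian inputs and student activations with positive derivative:

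- **One neuron, fixed $p\ge3$.** With $N$ samples, the best schedule of step sizes and batch sizes gives
$$\mathbb E[1-\rho]=\exp\big(-(1+o(1))\sqrt{N/8}\,\log N\big).$$
The constant depends on neither $p$ nor the activation. Under the slope bounds, every fixed batch size has this same optimum, while constant-step SGD achieves $e^{-\Omega(N/p)}$ (Theorem 1).
- **One neuron, high dimension.** For batch size one and $N=\alpha p^2$, the optimum is $e^{-p\Phi(\alpha)+o(p)}$ for an explicit sublinear function $\Phi$ (Theorem 2).
- **Multi-index teachers.** A nonasymptotic form of the first lower bound holds for the mean row of a width-$m$ student and any rank-$r$ teacher. It requires nonzero batch gradients, and either batches smaller than $p-r$ or $2m\le p-r$ (Theorem 3). For fixed $m$ and $p$, a geometric rate requires revising the schedule $\Omega(N/\log^2N)$ times (Corollary 1).
- **Momentum.** For one neuron with the slope bounds and a fixed batch size, fixed heavy-ball momentum does not improve the exponent of the mean squared distance to the teacher (Theorem 4).

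These expectations are driven by rare runs in which the iterate falls behind the schedule and the remaining steps are too short to catch up. The results therefore do not conflict with geometric convergence at a fixed confidence level. In high dimension the effect sets in at errors $e^{-\Theta(p)}$.

**Algorithm 1** Simplified Muon under a schedule

**Require:** initial weights $W_0$, schedule $(\eta_t,B_t)_{t<T}$

1. **for** $t=0,\dots,T-1$ **do**
2. $\quad G_t\leftarrow$ average squared-loss gradient over $B_t$ fresh samples
3. $\quad Q_t\leftarrow\mathcal U_t\mathcal V_t^\top$, where $G_t=\mathcal U_t\Sigma_t\mathcal V_t^\top$ is a compact SVD
4. $\quad W_{t+1}\leftarrow W_t-\eta_tQ_t$

SGD uses $G_t$ in place of $Q_t$. Rows are not renormalized, which is also the default in [Draft].

The closest earlier results are upper bounds. Geometrically decaying steps go back to Shor and to Goffin [1977]. Davis et al. [2019] use them to obtain linear convergence with prescribed probability on sharp stochastic problems. Jeong et al. [2024] prove nearly linear convergence with high probability for the sign update that one-sample Muon reduces to. Paquette et al. [2026] obtain a geometric rate for the deterministic high-dimensional risk recursion of Muon on matrix least squares.

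The negative results we know of concern constant steps [Gonon et al., 2026], specially built nonsmooth objectives [Parshakova et al., 2026], or bias from asymmetric noise [Do et al., 2026]. Here the one-neuron problem is noiseless, every step of Algorithm 1 makes an acute angle with the direction to the teacher, and the lower bound covers all schedules with a matching constant.

## 2 Problem Setting: One Neuron Under a Schedule

Let $p\ge3$ and $x\sim\mathcal N(0,I_p)$. The teacher is $\sigma(w_*^\top x)$ and the student is $\sigma(w_t^\top x)$, where $\sigma\in C^1$ and $\sigma'>0$. The loss is half the squared residual. The vectors $w_0,w_*$ have unit norm and make a fixed angle $\theta_0\in(0,\pi)$. Some statements also use the slope bounds
$$0<\sigma_-\le\sigma'\le\sigma_+<\infty,\qquad \kappa:=\sigma_-^2/\sigma_+^2.\tag{1}$$
Examples are $\sigma(z)=z$ and $\sigma(z)=z+\tanh z$.

Muon's update is $w_{t+1}=w_t-\eta_tG_t/\|G_t\|$. Almost surely $G_t\ne0$ and $w_t\notin\{0,w_*\}$ for all $t$. This follows by induction, because given the preactivations, the component of $G_t$ orthogonal to $w_t$ and $w_*$ is a nondegenerate Gaussian.

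Let $\theta_t$ be the angle between $w_t$ and $w_*$. Put $\rho_t=\cos\theta_t$, $a_t=w_t-w_*$, $d_t=\|a_t\|$ and $\hat a_t=a_t/d_t$. Since $\big\|w_t/\|w_t\|-w_*\big\|\le2d_t$,
$$\tfrac12\sin^2\theta_t\le1-\rho_t\le2d_t^2.\tag{2}$$

**Definition 1** (Schedules). *A schedule with budget $N$ is a deterministic list $(\eta_t,B_t)_{t<T}$ with $\eta_t\ge0$, $B_t\ge1$ and $\sum_tB_t\le N$. It may depend on $N$ and on the whole problem, including the teacher. Let $\mathcal E(N)$ be the infimum of Muon's $\mathbb E[1-\rho_T]$ over these schedules, and $\mathcal E_B(N)$ the infimum over those with $B_t\equiv B$.*

Our lower bounds extend by conditioning to random schedules independent of the data. Throughout, $\mathcal F_t$ is the history before batch $t$. The samples spent and the step length remaining are
$$N_t=\sum_{s<t}B_s,\qquad S_t=\sum_{t\le s<T}\eta_s.$$

## 3 Single neuron: Exact alignment exponents

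**Theorem 1** (Fixed dimension). *In the setting of Section 2, as $N\to\infty$,*
$$-\log\mathcal E(N)\ \sim\ -\log\mathcal E_1(N)\ \sim\ \sqrt{N/8}\,\log N.$$
*Under (1), the same holds for $\mathcal E_B(N)$ for every fixed $B$, whereas one-sample SGD with a suitable constant step satisfies $\mathbb E[1-\rho_N]\le8e^{-\kappa^2N/(p+2)}$.*

For the high-dimensional statement, let $Z\sim\mathcal N(0,1)$, $\mu=\sqrt{2/\pi}$ and $K(\lambda)=\log\mathbb Ee^{-\lambda|Z|}$. For $0<b<\mu$, the strictly convex function $\lambda b+K(\lambda)$ has a unique positive root $\lambda(b)$. Put $\lambda(b)=0$ for $b\ge\mu$. The function $\lambda(\cdot)$ is continuous, and strictly decreasing on $(0,\mu]$. Define
$$b_\nu(u)=\frac u\nu+\frac1{2u},\qquad V(\nu)=\int_0^\infty\lambda(b_\nu(u))\,du.$$
The integrand vanishes outside $(1/2,\nu)$, and $\min_ub_\nu(u)=\sqrt{2/\nu}$. Hence $V$ is a continuous increasing bijection from $[\pi,\infty)$ to $[0,\infty)$.

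**Theorem 2** (High dimension). *In the setting of Section 2, fix $\alpha>0$. As $p\to\infty$,*
$$-\frac1p\log\mathcal E_1(\lfloor\alpha p^2\rfloor)\to\Phi(\alpha),\qquad\text{where}\quad\frac12\int_0^{\Phi(\alpha)}V^{-1}(v)\,dv=\alpha.$$

**Remark 1.** The ratio $\Phi(\alpha)/\alpha$ decreases from $2/\pi$ to $0$. On the same scale and under (1), SGD has exponent at least $\kappa^2\alpha$. For the identity activation, SGD is therefore ahead at every $\alpha$.

We first record two tools. The lower bound on $\mathcal E(N)$ in Theorem 1 is deferred to Section 4.

**Lemma 1** (Distance recursion). *Let $c_t=\hat a_t^\top G_t/\|G_t\|$. Then $c_t\in[0,1]$ and*
$$d_{t+1}^2=d_t^2-2\eta_td_tc_t+\eta_t^2.\tag{3}$$
*If $B_t\equiv1$, the $c_t$ are i.i.d. with the law of $|x_1|/\|x\|$. If $B_t\equiv B$ and either $B=1$ or (1) holds, then $\mathbb E[e^{-\lambda c_t}\mid\mathcal F_t]\le C\lambda^{-B}$ for all $\lambda>0$, with $C=C(p,B,\sigma)$.*

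*Proof.* Equation (3) is the expansion of $\|a_{t+1}\|^2$. By the mean value theorem,
$$G_t=\frac1B\sum_{b=1}^Bg_b\,(a_t^\top x_b)\,x_b,\qquad g_b>0,\tag{4}$$
with $g_b\in[\sigma_-^2,\sigma_+^2]$ under (1). Thus $c_t\ge0$. For $B=1$ the normalized gradient is $\operatorname{sign}(a_t^\top x)x/\|x\|$, and rotational invariance gives the conditional law of $c_t$.

Under (1), writing $X=[x_1,\dots,x_B]$, we get $c_t\ge\kappa\|X^\top\hat a_t\|/\|X\|_F$. The square of this ratio of norms is $\mathrm{Beta}(B/2,B(p-1)/2)$. In both cases $\mathbb P(c_t\le z\mid\mathcal F_t)\le C'z^B$. Integrate against $\lambda e^{-\lambda z}dz$. □

**Lemma 2** (A time of fast decay). *Suppose $S_0>0$. Let $\psi$ be convex and increasing on $[0,N_T]$ with $\psi(0)=0$. Let $\tau$ maximize $S_te^{\psi(N_t)}$, and let $1/n$ be the right derivative of $\psi$ at $N_\tau$. Then $\tau<T$ and*
$$S_\tau\ge S_0e^{-\psi(N_\tau)},\qquad S_t\le S_\tau e^{-(N_t-N_\tau)/n}\quad(0\le t\le T).\tag{5}$$

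*Proof.* Use $S_T=0$, maximality, and $\psi(N_t)\ge\psi(N_\tau)+(N_t-N_\tau)/n$. □

### 3.1 Geometric Rate of SGD

This is the standard least-mean-squares computation. By (1), (4) and $\mathbb E[(a^\top x)^2\|x\|^2]=(p+2)\|a\|^2$, an SGD step satisfies
$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le\big(1-2\eta\sigma_-^2+\eta^2\sigma_+^4(p+2)\big)d_t^2.$$
At $\eta=\sigma_-^2/(\sigma_+^4(p+2))$ the factor is $1-\kappa^2/(p+2)$. Now use (2) and $d_0\le2$. □

### 3.2 Optimal Schedules for Muon

A *phase* with decay time $n$ starts at distance at most $R$ and takes the steps $\eta_j=Re^{-j/n}$, $0\le j<J$. It *fails* if $d_J>nRe^{-J/n}$. Let $P_n$ be the supremum of the failure probability over $R$, the starting point and $J\le n^3$.

Like Jeong et al. [2024], we apply exponential drift estimates in the style of Hajek [1982] to the ratio of error to step size. The resulting function $V$ is a one-dimensional quasi-potential in the sense of Freidlin and Wentzell.

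**Lemma 3** (Failure of one phase).

*(i) Fix $p$ and $B$, with $B=1$ or (1). As $n\to\infty$, $-\log P_n\ge(1-o(1))\,Bn\log^2n/8$.*

*(ii) Let $B=1$ and $n=\nu p$ with $\nu>\pi$ fixed. As $p\to\infty$, $-\log P_n\ge p(V(\nu)-o(1))$.*

*Proof.* **Step 1 (Crossing bound).** Put $\xi_j=d_je^{j/n}/R$ and $\omega(\xi)=(e^{1/n}-1)\xi+e^{1/n}/(2\xi)$. By (3) and $c_j\ge0$,
$$\xi_{j+1}\le\xi_j+\omega(\xi_j)-c_j,\qquad\text{and}\qquad\xi_j\le y\ \Rightarrow\ \xi_{j+1}\le e^{1/n}\sqrt{y^2+1}\le y+\omega(y).$$
Take levels $1\le y_0<\dots<y_k\le n$ and let $b_i=\max_{[y_{i-1},y_i]}\omega$. Call $\lambda_i\ge0$ admissible if $\mathbb E[e^{\lambda_i(b_i-c_j)}\mid\mathcal F_j]\le1$ always holds.

Suppose the phase fails. Let $t_i$ be the first time that $\xi>y_i$, and let $t_i'-1$ be the last earlier time that $\xi\le y_{i-1}$. On $I_i=[t_i',t_i)$ we have $\xi\in(y_{i-1},y_i]$, so the $I_i$ are disjoint. Also $\xi_{t_i'}\le y_{i-1}+b_i$, whence
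$$\sum_{j\in I_i}(b_i-c_j)\ge y_i-y_{i-1}-b_i.$$
For fixed disjoint intervals and admissible $\lambda_i$, the variable $\exp\big(\sum_i\lambda_i\sum_{j\in I_i}(b_i-c_j)\big)$ has mean at most one. Markov's inequality and a union bound over the endpoints give
$$-\log P_n\ge\sum_{i=1}^k\lambda_i(y_i-y_{i-1}-b_i)-6k\log n.\tag{6}$$

**Step 2 (Fixed dimension).** Fix a small $\varepsilon>0$. Take $y_i=n^{1/2+\varepsilon}e^{i\varepsilon}$ up to $n^{1-\varepsilon}$, so that $k=O(\log n)$. Uniformly in $i$, $b_i=(1+o(1))y_i/n$. The choice $\lambda_i=Bb_i^{-1}\log(1/b_i)$ is admissible for large $n$, since Lemma 1 bounds the relevant expectation by $C(B\log(1/b_i))^{-B}$. The sum in (6) is
$$(1+o(1))Bn(1-e^{-\varepsilon})\sum_i\log\frac n{y_i}=(1+o(1))\frac{1-e^{-\varepsilon}}{\varepsilon}\Big(\frac18-\frac\varepsilon2\Big)Bn\log^2n.$$
Let $\varepsilon\to0$.

**Step 3 (High dimension).** Fix a partition $1/2=u_0<\dots<u_k=\nu$ and take $y_i=\sqrt p\,u_i$. Then $\sqrt p\,b_i\to\bar b_i:=\max_{[u_{i-1},u_i]}b_\nu$, and $\sqrt p\,c_j$ converges in law to $|Z|$. So $\lambda_i=(1-\varepsilon)\sqrt p\,\lambda(\bar b_i)$ is admissible for large $p$. The right side of (6) is
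$$(1-\varepsilon)p\sum_i\lambda(\bar b_i)(u_i-u_{i-1})-O(\log p).$$
Refine the partition and let $\varepsilon\to0$. □

*Proof of the upper bounds on $\mathcal E_B$ in Theorems 1 and 2.* Given $L$ and $k$, run $k$ phases with decay times $n_i$ and
$$R_i=2e^{-(i-1)L/(2k)},\qquad J_i=\big\lceil n_i\big(L/(2k)+\log n_i\big)\big\rceil.$$
A successful phase $i$ ends at distance at most $R_{i+1}$. If phase $i$ is the first to fail, then $d_T\le(T+1)R_i$. Hence
$$P_{n_i}\le e^{-L(k-i+1)/k}\ \text{ for all }i\quad\Longrightarrow\quad\mathbb Ed_T^2\le4(k+1)(T+1)^2e^{-L},\tag{7}$$
provided $J_i\le n_i^3$, which holds eventually in both cases below.

For Theorem 1, fix $\varepsilon\in(0,1)$ and $k\ge1/\varepsilon$, and set
$$L=(1-\varepsilon)\sqrt{N/8}\,\log N,\qquad n_i=(1+\varepsilon)\frac{8L}{B\log^2L}\cdot\frac{k-i+1}k.$$
Lemma 3(i) gives the hypothesis of (7). The number of samples is $BT\sim(1+\varepsilon)(1+1/k)(1-\varepsilon)^2N$, which is eventually below $N$.

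For Theorem 2, fix $0<v<\Phi(\alpha)$, and set $L=vp$ and $n_i=pV^{-1}(v(k-i+2)/k)$. Lemma 3(ii) gives the hypothesis of (7). The limit of $T/p^2$ is a Riemann sum for $\frac12\int_0^vV^{-1}<\alpha$, so the budget is met when $k$ is large.

Apply (2), then let $\varepsilon\to0$ and $v\to\Phi(\alpha)$. □

### 3.3 No Better Schedule in High Dimension

Here $B_t\equiv1$. The weighted time shifts of any schedule sum to a geometric schedule. By convexity, it will then suffice to defeat the geometric one.

Fix numbers $\bar c_j\in[0,1]$, $j\ge0$. For a summable sequence $h\ge0$ define
$$D_0=0,\qquad D_{j+1}=\sqrt{(D_j-h_j\bar c_j)_+^2+h_j^2(1-\bar c_j)^2},\qquad D(h)=\lim_jD_j.$$
Since $|D_{j+1}-D_j|\le h_j$, the limit exists and $D(h)\le\|h\|_1$. Write $\mathbf g_n=(e^{-j/n})_{j\ge0}$.

**Lemma 4** (Averaging over shifts). *Fix $\tau<T$. For $i\in\mathbb Z$ and $j\ge0$, let $h^{(i)}_j=\eta_{\tau+i+j}$ if $\tau\le\tau+i+j<T$, and $h^{(i)}_j=0$ otherwise. For every $n>0$,*
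$$\sum_{i\in\mathbb Z}e^{i/n}D(h^{(i)})\ge S_\tau D(\mathbf g_n).\tag{8}$$
*Moreover, let $\mathcal A$ be an event for an i.i.d. sequence $(c_j)_{j\ge0}$ as in Lemma 1, with $\mathbb E[c_j\mid\mathcal A]\le\bar c_j$ for all $j$. Then $\mathbb Ed_T^2\ge\mathbb P(\mathcal A)D(h^{(i)})^2$ for every $i$.*

*Proof.* By induction, each $D_j$ is convex and positively homogeneous in $h$. So $D$ is subadditive, and the bound $D(h)\le\|h\|_1$ extends this to countable sums. Now (8) follows from
$$\sum_ie^{i/n}h^{(i)}=\Big(\sum_{\tau\le t<T}e^{(t-\tau)/n}\eta_t\Big)\mathbf g_n.$$

For the second claim, extend $(c_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and impose $\mathcal A$ on $c'_j=c_{\tau+i+j}$. Let $d'_j$ be the distance at time $\tau+i+j$, with the time clipped to $[\tau,T]$. By (3) and $\sqrt{1-c^2}\ge1-c$,
$$d'_{j+1}\ge\sqrt{(d'_j-h^{(i)}_jc'_j)_+^2+(h^{(i)}_j)^2(1-c'_j)^2}.$$
The right side is convex in $(d'_j,c'_j)$, nondecreasing in $d'_j$ and nonincreasing in $c'_j$. Jensen's inequality and induction give $\mathbb E[d'_j\mid\mathcal A]\ge D_j(h^{(i)})$. Hence $\mathbb E[d_T\mid\mathcal A]\ge D(h^{(i)})$, and the claim follows. □

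**Lemma 5** (Escape from a geometric schedule). *Fix $\nu\ge\pi$ and $\varepsilon>0$, and let $n=\nu p$. For large $p$ there are $\bar c$ and $\mathcal A$ as in Lemma 4 with $\mathbb P(\mathcal A)\ge e^{-p(V(\nu)+\varepsilon)}$ and $D(\mathbf g_n)\ge1$.*

*Proof.* **Step 1 (The path).** Choose a partition $1/4=u_0<\dots<u_k=\nu+1$ and numbers $b_i\ne\mu$ with
$$0<b_i<\min_{[u_{i-1},u_i]}b_\nu,\qquad\sum_i\lambda(b_i)(u_i-u_{i-1})<V(\nu)+\varepsilon.$$
Put $z_i=-K'(\lambda(b_i))\in(0,\mu]$. Then $z_i<b_i$. For $b_i>\mu$ this is clear. For $b_i<\mu$ it holds because $\lambda b_i+K(\lambda)$ has positive slope at its positive root.

Let $\zeta_j=e^{j/n}D_j(\mathbf g_n)/\sqrt p$. If $\bar c_j=z/\sqrt p$ with $z\in(0,1]$, then for bounded $\zeta_j$,
$$\zeta_{j+1}^2=\zeta_j^2+\frac{2\zeta_j^2/\nu-2z\zeta_j+1}p+O(p^{-3/2}).$$
Use $z=1$ until $\zeta_j\ge1/4$. This takes $O(p)$ steps, since $\zeta_j^2$ gains at least $1/(3p)$ in each. From there on,
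$$\zeta_{j+1}-\zeta_j=\frac{b_\nu(\zeta_j)-z+o(1)}p.$$
For $i=1,\dots,k$ in turn, use $z=z_i$ until $\zeta_j\ge u_i$. The resulting $i$th block of indices is deterministic, and its length satisfies
$$J_i\to\infty,\qquad J_i\le p\,\frac{u_i-u_{i-1}}{b_i-z_i}+1.$$
The last block ends at a time $J=O(p)$. Afterwards use $z=1$. For large $p$,
$$D(\mathbf g_n)\ge D_J(\mathbf g_n)-\sum_{j\ge J}\frac{e^{-j/n}}{\sqrt p}\ge e^{-J/n}\Big(\sqrt p(\nu+1)-\frac{n+1}{\sqrt p}\Big)\ge1.$$

**Step 2 (Its probability).** Let $\mathcal A$ be the event that, for each $i$, the average of $\sqrt p\,c_j$ over block $i$ is below $z_i$. Inside the blocks, exchangeability gives $\mathbb E[c_j\mid\mathcal A]\le\bar c_j$. Outside them, $c_j$ is independent of $\mathcal A$ and $\mathbb Ec_j\le p^{-1/2}$.

The variables $\sqrt p\,c_j$ are uniformly sub-Gaussian, so $\log\mathbb Ee^{-\lambda\sqrt p\,c_j}\to K(\lambda)$ for every real $\lambda$. The limit is finite and differentiable. By the Gärtner–Ellis theorem [Dembo and Zeitouni, 1998, Theorem 2.3.6], the block average obeys a large deviation principle with speed $J_i$ and rate $I(z)=\sup_\lambda(-\lambda z-K(\lambda))$.

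This rate is continuous on $(0,\infty)$, and $I(z_i)=\lambda(b_i)(b_i-z_i)$. The blocks are independent, so
$$-\log\mathbb P(\mathcal A)\le\sum_iJ_i\big(I(z_i)+o(1)\big)\le p\sum_i\lambda(b_i)(u_i-u_{i-1})+o(p).\qquad\square$$

*Proof of the lower bound on $\mathcal E_1$ in Theorem 2.* Fix $v>\Phi(\alpha)$ and $\varepsilon>0$. All estimates below are uniform in the schedule. We may assume $S_0>0$.

**Step 1 (Choice of time).** Take $k$ so large that the numbers $\nu_l=V^{-1}(v(k-l)/k)$, $1\le l\le k$, satisfy $\frac v{2k}\sum_l\nu_l>\alpha$. Let $\psi$ be piecewise linear with $\psi(0)=0$, where piece $l$ has slope $1/(\nu_lp)$ and rises by $vp/(2k)$. It is convex, and its domain contains $[0,\alpha p^2]$. Lemma 2 gives $\tau$ and $l$ with
$$S_\tau^2\ge S_0^2e^{-lvp/k},\qquad\|h^{(i)}\|_1\le S_\tau e^{-i/(\nu_lp)}\quad(i\ge0).$$

**Step 2 (Choice of shift).** Pick $\nu>\nu_l$, depending only on $\nu_l$ and $\varepsilon$, with $V(\nu)<V(\nu_l)+\varepsilon$. Apply Lemma 5 and (8) with $n=\nu p$. For large $p$, the terms with $i>p^{3/2}$ sum to at most $S_\tau/2$. The other weights $e^{i/n}$ sum to $e^{O(\sqrt p)}$. So some $i$ has $D(h^{(i)})\ge S_\tau e^{-O(\sqrt p)}$. Since $lv/k+V(\nu_l)=v$, Lemma 4 yields
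$$\mathbb Ed_T^2\ge S_0^2e^{-p(v+3\varepsilon)}.$$
If $S_0\le d_0/2$, we also have $d_T\ge d_0/2$ surely. In either case $\mathbb Ed_T^2/(1+S_0)^2\ge(d_0/4)^2e^{-p(v+3\varepsilon)}$.

**Step 3 (From distance to angle).** The law of $a_T$ is invariant under orthogonal maps fixing $a_0$. Since $(w_*^\top\hat a_0)^2=\sin^2(\theta_0/2)$, this gives
$$\mathbb E(w_*^\top a_T)^2\le\max\{\sin^2(\theta_0/2),1/2\}\,\mathbb Ed_T^2.$$
Also $\sin^2\theta_T=(d_T^2-(w_*^\top a_T)^2)/\|w_T\|^2$ and $\|w_T\|\le1+S_0$. By (2), $\mathbb E[1-\rho_T]\ge c(\theta_0)e^{-p(v+3\varepsilon)}$ with $c(\theta_0)>0$. Let $v\to\Phi(\alpha)$ and $\varepsilon\to0$. □

## 4 Multi-index models: A lower bound for matrix Muon

### 4.1 Setup and Notation

Let $U\in\mathbb R^{p\times r}$ have orthonormal columns, and put $P_\perp=I-UU^\top$. For $x\sim\mathcal N(0,I_p)$, the teacher and student are
$$y(x)=\sigma_\star(U^\top x),\qquad f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi(w_j^\top x).$$
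A batch $X=[x_1,\dots,x_B]$ has gradient $G=\Gamma X^\top$, where
$$\Gamma_{jb}=\frac{(f_W(x_b)-y(x_b))\,\phi'(w_j^\top x_b)}{B\sqrt m}.$$

As in [Draft], we measure the angle between the mean row and the teacher subspace. In this section, put
$$v_t=\frac{W_t^\top\mathbf 1}{\sqrt m},\qquad a_t=P_\perp v_t,\qquad d_t=\|a_t\|,\qquad\sin\theta_t=\frac{d_t}{\|v_t\|},$$
with $\sin\theta_t=0$ if $v_t=0$. Write $a_t=d_t\hat a_t$, where $\hat a_t$ is a unit vector in the range of $P_\perp$.

Algorithm 1 gives $v_{t+1}=v_t-\eta_tq_t$, where $q_t=Q_t^\top\mathbf 1/\sqrt m$ has norm at most one. Its radial and transverse parts, $c_t=\hat a_t^\top q_t$ and $s_t=\|P_\perp q_t-c_t\hat a_t\|$, satisfy
$$d_{t+1}^2=(d_t-\eta_tc_t)^2+\eta_t^2s_t^2.\tag{9}$$
For a budget $N\ge3$, define
$$\gamma=\frac1{400p^3\sqrt m},\qquad\ell=\log\frac{48N}{\gamma^2},\qquad\delta=\frac\gamma{72\ell},\qquad A=\frac{(\log N+4)^2}{32}+\ell\log\frac1{\gamma\delta}.$$

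### 4.2 Assumptions

**Assumption 1** (Activations). *$\phi\in C^1$ with $\phi'>0$, and $\sigma_\star$ is measurable.*

**Assumption 2** (Nonzero gradients). *Almost surely $G_t\ne0$ for all $t<T$.*

**Assumption 3** (Batch size or width). *Either $B_t\le p-r-1$ for all $t$, or $2m\le p-r$.*

Assumption 2 is the almost sure form of Assumption 11 in [Draft]. Assumption 3 includes that paper's regime, in which $m\asymp p$, $r$ is fixed and $B=o(\sqrt p)$. No isotropy of the rows is needed.

### 4.3 Stalling the mean row

**Lemma 6** (Cost of a sideways step). *Under Assumptions 1–3, for $0<z\le1$,*
$$\mathbb P(|c_t|\le z,\ s_t\ge\gamma\mid\mathcal F_t)\ge(\gamma z)^{B_t},\qquad\mathbb P\big(s_t\ge\gamma/\sqrt{B_t}\mid\mathcal F_t\big)\ge\tfrac14.$$

*Proof.* Condition on $\mathcal F_t$ and drop the index $t$.

**Step 1 (An independent Gaussian block).** We choose a subspace $H$ and a matrix $\Omega\in\mathbb R^{B\times k}$ with orthonormal columns.

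- If $B\le p-r-1$, take $H=\operatorname{span}(U,\hat a)$ and $\Omega=I_B$.
- Otherwise take $H=\operatorname{span}(U,\hat a,w_1,\dots,w_m)$, and let the columns of $\Omega$ span the row space of $\Gamma$. Here $k\le m$. Also $\dim H\le m+r$, because $\sum_jw_j\in\operatorname{span}(U,\hat a)$.

In both cases $\Omega$ is a function of $X_H:=P_HX$, we have $G=(\Gamma\Omega)(X\Omega)^\top$, and $1\le k\le\dim H^\perp$. Given $X_H$, the matrix $Y=P_{H^\perp}X\Omega$ has $k$ independent standard Gaussian columns in $H^\perp$.

Thus $X\Omega$ is injective almost surely, and $G$ has the same column space as $\Gamma$. By Assumptions 1 and 2, this space contains a vector $g$ with positive entries. Since $QQ^\top$ projects onto it, $\|Q^\top\mathbf 1\|\ge\mathbf 1^\top g/\|g\|\ge1$. Hence $m^{-1/2}\le\|q\|\le1$.

The vector $q$ lies in the range of $X\Omega$. Writing $q'=P_{H^\perp}q$, we obtain
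$$s\ge\|q'\|,\qquad|c|\le\frac{\|X^\top\hat a\|}{s_{\min}(Y)},\qquad\|P_Hq\|\le\frac{\|X_H\|_F}{s_{\min}(Y)}\|q'\|.\tag{10}$$

**Step 2 (The smallest singular value).** Each column of $Y$ is within $1/(4p)$ of the span of the others with probability at most $1/(4p)$. Moreover, $s_{\min}(Y)$ is at least $k^{-1/2}$ times the least such distance. Together with Markov's inequality, this gives
$$\mathbb P\big(s_{\min}(Y)\ge p^{-3/2}/4,\ \|Y\|_F\le2p\ \big|\ X_H\big)\ge\tfrac12.\tag{11}$$
Dilate this set of matrices by $\max(1,\sqrt B/p)$. Its volume does not decrease, and the Gaussian density falls by a factor of at most $e^{2B}$. So with $\epsilon_0=p^{-5/2}/4$,
$$\mathbb P\big(s_{\min}(Y)\ge\epsilon_0\sqrt B\ \big|\ X_H\big)\ge\tfrac12e^{-2B}.\tag{12}$$

**Step 3 (The two events).** With probability at least $\frac12(\epsilon_0z/3)^B$, we have $|\hat a^\top x_b|\le\epsilon_0z$ for all $b$ and $\|X_H\|_F^2\le2pB$. Here the factor $\frac12$ comes from Markov's inequality for the other coordinates in $H$.

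Intersect this with the event in (12). Then (10) gives $|c|\le z$ and $\|P_Hq\|\le\sqrt{32}\,p^3\|q'\|$, so $s\ge1/(6p^3\sqrt m)\ge\gamma$. The probability is at least $\frac14(e^{-2}\epsilon_0z/3)^B\ge(\gamma z)^B$.

For the second claim, intersect the event in (11) with $\|X_H\|_F^2\le2pB$. Then (10) gives $s\ge1/(6p^2\sqrt{mB})$. □

The constant $1/8$ arises in the next lemma. Sideways steps build up a distance of order $S_\tau/\sqrt n$. To keep that distance, the radial component after $u$ further samples must stay below about $n^{-1/2}e^{u/n}$. The logarithmic cost is $\int_0^\infty(\frac12\log n-u/n)_+\,du=\frac n8\log^2n$.

**Lemma 7** (Falling behind). *Under Assumptions 1–3, suppose $S:=S_\tau>0$, $0<n\le\sqrt N$, and $S_t\le Se^{-(N_t-N_\tau)/n}$ for all $t\ge\tau$. Then $\mathbb P(d_T\ge Se^{-\ell})\ge\frac14e^{-An}$.*

*Proof.* Put $u_t=N_t-N_\tau$ and $\Delta=(\sum_{t\ge\tau}\eta_t^2)^{1/2}$. At most $\lceil n\rceil$ steps have $0\le u_t<n$, and their lengths sum to at least $(1-1/e)S$. By Cauchy–Schwarz,
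$$\Delta\ge\frac S{3\sqrt{\max(n,1)}}\ge\frac S{3\sqrt N}.\tag{13}$$
Let $t^*$ be the last index below $T$ with $u_{t^*}<n\ell$. Then $S_{t^*+1}\le Se^{-\ell}\le\Delta/8$.

**Step 1 (Tolerances).** Call a step $t\in[\tau,t^*)$ *large* if $B_t\ge n$, and *small* otherwise. Small steps exist only if $n>1$. Set
$$z_t=\delta\ \text{ for large steps},\qquad z_t=\delta\min(1,n^{-1/2}e^{u_t/n})\ \text{ for small steps}.$$
Together these steps use fewer than $n\ell$ samples. So at most $\ell$ are large, and they contribute at most $\delta\ell\Delta$ to $\sum_t\eta_tz_t$.

The small steps with $i\le u_t/n<i+1$ have total length at most $Se^{-i}$. They contribute at most $e\delta S/\sqrt n\le3e\delta\Delta$. At most $2\ell$ integers $i$ occur, so
$$\sum_{\tau\le t<t^*}\eta_tz_t\le18\delta\ell\Delta=\gamma\Delta/4.\tag{14}$$

**Step 2 (Probability).** Require $|c_t|\le z_t$ and $s_t\ge\gamma$ for $\tau\le t<t^*$, and $s_{t^*}\ge\gamma/\sqrt N$. By Lemma 6, this event has probability at least $\frac14\prod_t(\gamma z_t)^{B_t}$. For $n>1$,
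$$\sum_{t\text{ small}}B_t\Big(\frac{\log n}2-\frac{u_t}n\Big)_+\le\int_0^\infty\Big(\frac{\log n}2+1-\frac un\Big)_+du\le\frac n{32}(\log N+4)^2.$$
The rest of $-\sum_tB_t\log(\gamma z_t)$ is at most $n\ell\log(1/(\gamma\delta))$. So the probability is at least $\frac14e^{-An}$.

**Step 3 (Final distance).** By (9), $d_{t+1}\ge(d_t^2+\eta_t^2s_t^2)^{1/2}-\eta_t|c_t|$. The square root is nondecreasing and 1-Lipschitz in $d_t$. On our event, induction and (14) therefore give
$$d_{t^*}\ge\gamma\Big(\sum_{\tau\le t<t^*}\eta_t^2\Big)^{1/2}-\frac{\gamma\Delta}4.$$
If $\eta_{t^*}\le\gamma\Delta/8$, this last square root is at least $3\Delta/4$, so $d_{t^*+1}\ge3\gamma\Delta/8$. Otherwise $d_{t^*+1}\ge\eta_{t^*}s_{t^*}\ge\gamma^2\Delta/(8\sqrt N)$.

In both cases (13) gives $d_{t^*+1}\ge\gamma^2S/(24N)=2Se^{-\ell}$. The remaining steps have total length at most $Se^{-\ell}$. □

### 4.4 The alignment bound

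**Theorem 3** (All schedules). *Under Assumptions 1–3, for every $W_0$ and every schedule with budget $N\ge3$,*
$$\mathbb E\sin^2\theta_T\ \ge\ \frac{\sin^2\theta_0}{36}\,e^{-2\ell-2\sqrt{AN}}\ \ge\ \sin^2\theta_0\,\exp\Big(-\sqrt{N/8}\,\big[\log N+C\log(mp\log N)\big]\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Assume $d_0>0$, as otherwise there is nothing to prove. We have $\|v_T\|\le\|v_0\|+S_0$. If $S_0\le d_0/2$, then surely $\sin\theta_T\ge\frac13\sin\theta_0$. Otherwise $S_0/(\|v_0\|+S_0)\ge\frac13\sin\theta_0$, and it suffices to bound $\mathbb Ed_T^2/S_0^2$.

Apply Lemma 2 with $\psi(u)=\sqrt A\,(\sqrt N-\sqrt{N-u})$. Then $n=2\sqrt{(N-N_\tau)/A}$, which lies in $(0,\sqrt N]$ because $A\ge4$. Wherever $\tau$ falls,
$$An+2\psi(N_\tau)=2\sqrt{AN}.$$
Lemma 7 and (5) now give $\mathbb Ed_T^2\ge\frac14S_0^2e^{-2\ell-2\sqrt{AN}}$. This proves the first inequality.

For the second, put $\Lambda=\log(mp\log N)\ge1$. With absolute constants, $\ell\le\log N+O(\Lambda)$ and $\log(1/(\gamma\delta))=O(\Lambda)$. Hence $\sqrt{32A}\le\log N+O(\Lambda)$ and $2\ell+\log36=O(\sqrt N\Lambda)$. □

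*Completion of Theorem 1.* The model of Section 2 satisfies Assumptions 1–3 with $m=r=1$, for arbitrary batch sizes. Combine Theorem 3, (2), the inequality $\mathcal E\le\mathcal E_B$ and Section 3.2. □

**Remark 2.** The leading term of Theorem 3 is attained at every width. Take $\phi(z)=z$, $y(x)=w_*^\top x$ and a unit vector $v_0\ne\pm w_*$. Then $v_t$ follows the one-neuron recursion exactly, and Section 3.2 applies.

**Corollary 1** (Revising the schedule). *Under Assumptions 1–3, split training into at most $k$ rounds with total budget $N\ge3$. Let the schedule of each round be chosen at its start, with full knowledge of the teacher and the past. Then*
$$\mathbb E\sin^2\theta_T\ge\sin^2\theta_0\,(36e^{2\ell})^{-k}e^{-2\sqrt{AkN}}.$$
*In particular, for fixed $m$, $p$ and $\sin\theta_0>0$, a rate $e^{-\Omega(N)}$ requires $k=\Omega(N/\log^2N)$.*

*Proof.* For a round using $N'$ samples, condition on its start and repeat the preceding proof. Keep $\ell$ and $A$, and use $N'$ in the definition of $\psi$. The round multiplies the expectation of $\sin^2\theta$ by at least $(36e^{2\ell})^{-1}e^{-2\sqrt{AN'}}$. Induct on $k$, using $\sqrt{N'}+\sqrt{(k-1)N''}\le\sqrt{k(N'+N'')}$. □

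## 5 Muon with momentum

We return to the model and notation of Section 2, and now step along a gradient buffer:
$$M_t=\beta M_{t-1}+G_t,\qquad M_{-1}=0,\qquad w_{t+1}=w_t-\eta_tM_t/\|M_t\|.$$
As before, $M_t\ne0$ and $d_t>0$ almost surely. Equation (3) holds with $c_t=\hat a_t^\top M_t/\|M_t\|$.

**Theorem 4** (Fixed momentum). *Assume (1), and fix $p\ge3$, a batch size $B$ and $\beta\in(0,1)$. As $N\to\infty$, uniformly over step-size schedules with $BT\le N$,*
$$\mathbb E\|w_T-w_*\|^2\ge\exp\big(-(1+o(1))\sqrt{N/8}\,\log N\big).$$

*Proof.* Constants may depend on $p,B,\beta,\sigma_\pm$, and $N$ is large. We may assume $S_0\ge d_0/2$ and, after padding with zero steps, $T=\lfloor N/B\rfloor$.

**Step 1 (Reduction).** Put $T'=T+\sqrt T$ and $A'=\frac B{32}\log^2N+C_0\log N\log\log N$. Apply Lemma 2 with time counted in steps and $\psi(t)=\sqrt{A'}(\sqrt{T'}-\sqrt{T'-t})$. Writing $S=S_\tau$, we get
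$$N^{1/5}\le n\le\sqrt N,\qquad S_t\le Se^{-(t-\tau)/n}\ \text{ for all }t,\qquad A'n+2\psi(\tau)=2\sqrt{A'T'}.$$
It suffices to show that $\mathbb P(d_T\ge S/N)\ge e^{-A'n}$.

**Step 2 (Control of the buffer).** We have $a_t^\top M_{t-1}=a_{t-1}^\top M_{t-1}-\eta_{t-1}\|M_{t-1}\|\le a_{t-1}^\top M_{t-1}$. With (4), this gives
$$a_t^\top M_t\le C\sum_{s\le t}\beta^{t-s}d_s^2\max_b(\hat a_s^\top x_{b,s})^2.\tag{15}$$
Pick a unit vector $e_t$ orthogonal to $a_t$ and $M_{t-1}$. For $0<z\le1$, let $E_t(z)$ be the event that $\hat a_t^\top x_{b,t}\in[z/2,z]$ and $e_t^\top x_{b,t}\ge1$ for all $b$. Its conditional probability is at least $(z/C)^B$, and on it
$$\|M_t\|\ge e_t^\top G_t\ge zd_t/C.\tag{16}$$

**Step 3 (The event).** Let $t_1=\min(T,\tau+\lceil n\rceil)$ and $t_2=\min(T,\tau+\lceil n\log N\rceil)$. For $t\ge0$, impose:

- $\max_b|\hat a_t^\top x_{b,t}|\le N$ if $t<\tau-\log^2N$;
- $E_t(N^{-2})$ if $\tau-\log^2N\le t<t_1$;
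- $E_t(z_t)$, with $z_t=\min(1,n^{-1/2}e^{(t-\tau)/n})/\log^2N$, if $t_1\le t<t_2$.

The integral in Lemma 7 bounds the negative logarithm of the probability by $\frac{Bn}{32}\log^2N+O(n\log N\log\log N)$. This is at most $A'n$ when $C_0$ is large.

**Step 4 (Final distance).** Suppose that this event holds and $d_T<S/N$. Then $d_s\le S+S_s\le2Se^{(\tau-s)_+/n}$ for all $s$. Since $\beta e^{2/n}\le\sqrt\beta$, the terms with $s<t_1$ contribute at most $CN^{-4}S^2$ to (15) whenever $t\ge\tau$.

For $\tau\le t<t_1$, (16) then gives $d_tc_t\le\min(d_t,CN^{-2}S^2/d_t)\le CS/N$. Summing (3) and arguing as for (13),
$$d_{t_1}^2\ge\frac{S^2}{9n}-\frac{CS^2}N\ge\frac{S^2}{16n}.$$

For $t\ge t_1$, put $\bar d_t=\max_{t_1\le s\le t}d_s$. On $[t_1,t_2)$, the sequence $z_t$ is nondecreasing and $z_t\bar d_t\ge N^{-2}S$, so (15) gives $a_t^\top M_t\le Cz_t^2\bar d_t^2$. As long as $d_t\ge\bar d_t/2$, (16) yields $c_t\le Cz_t$, and hence $d_{t+1}\ge d_t-C\eta_tz_t$.

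As in (14), $C\sum_t\eta_tz_t=O(S/(\sqrt n\log N))$, which is at most $S/(8\sqrt n)$. By induction, $d_t\ge\bar d_t-S/(8\sqrt n)\ge\bar d_t/2$ up to time $t_2$. Finally $S_{t_2}\le S/N$, so
$$d_T\ge\frac S{8\sqrt n}-\frac SN>\frac SN,$$
a contradiction. □

## References

[Draft] *Separation in Feature Alignment Between Muon and SGD.* Working draft.

Damek Davis, Dmitriy Drusvyatskiy, and Vasileios Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions, 2019. arXiv:1907.09547.

Amir Dembo and Ofer Zeitouni. *Large Deviations Techniques and Applications.* Springer, second edition, 1998.

Thang Do, Steffen Dereich, and Arnulf Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations, 2026. arXiv:2608.04607.

Jean-Louis Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13:329–347, 1977.

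Antoine Gonon, Andreea-Alexandra Muşat, and Nicolas Boumal. Insights on Muon from simple quadratics, 2026. arXiv:2602.11948.

Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

Halyun Jeong, Deanna Needell, and Elizaveta Rebrova. Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions, 2024. arXiv:2403.01204.

Keller Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024. Blog post.

Elliot Paquette, Noah Marshall, Lucas Benigni, Guangyuan Wang, Atish Agarwala, and Courtney Paquette. Phases of Muon: When Muon eclipses SignSGD, 2026. arXiv:2605.09552.

Tetiana Parshakova, Ahmed Khaled, Michael Crawshaw, Guillaume Garrigos, and Robert M. Gower. Muon does not converge on convex Lipschitz functions, 2026. arXiv:2605.08980.
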